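\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\obs}{\mathrm{obs}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Phylogenies for models with influence and indels]{Phylogenies from unaligned sequences under neighbour dependent substitutions, insertions and deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study DNA sequences which evolve along a binary tree by finitely many local rewriting rules, so that substitutions, insertions, deletions and short duplications may all depend on the neighbouring nucleotides. The rates are the same on all branches, every substitution has a positive rate, and the process starts from an exponentially mixing sequence some time before the root. No alignment is given, and we do not assume reversibility, equilibrium, a molecular clock or short branches. First, we show that one explicit estimator, which does not use the rates, recovers the unrooted tree with probability tending to one as the sequence length grows. Second, when the rates are known, all evolutionary distances can be estimated consistently. Third, when the rates are unknown, the distances and, up to boundary effects, the rates are determined up to the unit of time. This last result holds for almost all branch lengths, provided that an outgroup is known among at least four taxa or that the tree has at least four cherries.
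\end{abstract}

\maketitle

\section*{Introduction}

Most consistency theorems in phylogenetics rest on two simplifications: the sites evolve independently, and one knows which sites are homologous. In real DNA, mutation rates depend on the neighbouring nucleotides, and insertions and deletions (indels) hide the homology. The indels are themselves influenced by their context.

The first simplification has been relaxed for aligned sequences. B\'erard, Gou\'er\'e and Piau \cite{BGP} studied a class of neighbour dependent substitution models, called RN+YpR, in which suitably encoded short words evolve autonomously. Falconnet \cite{Fal} used this property to estimate the divergence time of two aligned sequences at stationarity. His method requires the rates to be known, and outside the Jukes--Cantor model with CpG influence it is conditional on a monotonicity conjecture. For other substitution models, approximate likelihoods are developed in \cite{LH,MR}.

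The second simplification has been relaxed for independent sites. Daskalakis and Roch \cite{DR} reconstruct the tree from unaligned sequences when letters are substituted, inserted and deleted one at a time, regardless of their context; see also \cite{Tha,GZ,XLF}. These works use the fact that distinct sites have independent progenies. This fails as soon as a rate depends on a neighbour, or a single deletion can remove two sites as in \cite{MLH}. The recent review \cite[section~3.2]{MGA} describes the combination of context dependence with indels as an open problem.

In this paper we remove both simplifications together, for all finite range models with positive substitution rates, the rates being common to all branches. We show that the tree can be recovered from the unaligned sequences without knowing the rates. The distances can be recovered if the rates are known, and under a genericity condition they can be recovered up to scale if the rates are unknown.

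No closed system of equations is available in this generality. We use instead a backward uniqueness property: no linear information about word counts is completely erased in finite time. It implies that the covariance of word counts in two lineages decreases strictly with their divergence time. It also yields a test for quartets. If $a$ and $b$ are siblings and $a$ has the longer branch, then the covariances of a statistic of $a$ with the other two leaves are reproduced exactly by a statistic of $b$. We prove that this is impossible when $a$ and $b$ lie on opposite sides of the quartet.

Several ideas come from earlier work. Cutting unaligned sequences into the same number of blocks is due to Daskalakis and Roch \cite{DR}. Counts of longer words are used in \cite{ARS}, and the limits of counts over whole sequences are shown in \cite{FLR}. Using a third leaf to probe a hidden vertex goes back to Chang \cite{Cha}. Our expansion of the semigroup is an instance of Ovsyannikov's method \cite{Ovs}.

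Section~\ref{sect:mode} describes the models. Section~\ref{sect:main} states the results and ends with a plan of the proofs.

\section{Models with influence and indels}\label{sect:mode}

\subsection{Local mutation models}

A word is a finite string over $\{A,T,C,G\}$. We write $|x|$ for the length of $x$, $x^j$ for the concatenation of $j$ copies of $x$, and $x_{i:j}$ for $x_i\cdots x_j$. A factor of $x$ is a block of consecutive letters.

A \emph{rule} is a pair $(u,v)$ of distinct nonempty words. A model is given by rates $r(u,v)\geq0$, finitely many of which are nonzero. Each occurrence of $u$ in the current word is replaced by $v$ at rate $r(u,v)$. Let $R$ bound the lengths of the words in the rules of positive rate, and let $\kappa=\sum r(u,v)$.

For instance, the Jukes--Cantor model with CpG influence has twelve rules between letters, and the two rules $(CG,TG)$ and $(CG,CA)$. The rule $(ywz,yz)$ deletes $w$ in the context $y,z$, the reverse rule inserts it, and $(w,ww)$ is a tandem duplication.

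This defines a Markov chain $X(t)$ on words. Let $Q(x,x')$ be its jump rates and $P_t$ its semigroup, and set
\begin{align*}
\LL f(x)&=\sum_{x'\ne x}Q(x,x')\,(f(x')-f(x)),\\
\Gamma(f,g)(x)&=\sum_{x'\ne x}Q(x,x')\,(f(x')-f(x))(g(x')-g(x)).
\end{align*}
The chain leaves $x$ at rate at most $\kappa|x|$, and each jump changes the length by less than $R$. By comparison with a linear birth process, it does not explode. Moreover, on bounded time intervals, the number of jumps and the maximal length are $O(|X(0)|)$ in every $L^p$, $p<\infty$.

Let $\TT$ be a rooted binary tree with at least two labelled leaves and positive edge lengths. We add above the root one more edge of positive length, whose upper end is the \emph{origin}. The origin is not counted as a vertex. For vertices $a$ and $b$, let $t_a>0$ be the distance from the origin to $a$, let $a\wedge b$ be the last common ancestor, and let
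\[
d(a,b)=t_a+t_b-2t_{a\wedge b}.
\]
The word at the origin is $\xi_{1:N}$, where $(\xi_i)_{i\in\Z}$ is a translation invariant random sequence. The chain runs along the edges, independently on the two sides of each branching, and $X_a$ is the word at $a$. Only the words at the leaves are observed. We assume the following throughout.
\begin{itemize}
\item[(H1)] $r(u,v)>0$ whenever $u$ and $v$ are distinct letters.
\item[(H2)] For some $K_0$, the strong mixing coefficients of $\xi$ satisfy $\alpha(n)\leq K_0\ee^{-n/K_0}$.
\end{itemize}
Here $\alpha(n)$ is the supremum of $|\Prob(E\cap F)-\Prob(E)\Prob(F)|$ over $E\in\sigma(\xi_i,i\leq0)$ and $F\in\sigma(\xi_i,i\geq n)$. Hypothesis (H2) holds for independent letters, for irreducible aperiodic Markov chains, and for the $2$-dependent stationary laws of the RN+YpR models. A \emph{parameter} $\vartheta$ consists of rates, a tree with its lengths, and a law for $\xi$, subject to (H1) and (H2).

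The letter $K$ denotes constants which may change from line to line. They never depend on $N$, nor on the word at which a function is evaluated. In proposition~\ref{prop:main} and in lemmas~\ref{lemm:mom} and~\ref{lemm:coup}, they depend only on the index $\beta$ introduced below and on upper bounds for $R$, $\kappa$, $K_0$ and the times involved.

\subsection{Main properties}

For a nonempty word $w$, let $n_w(x)$ be the number of occurrences of $w$ in $x$. Let $\lambda(x)=|x|$. Every real function $f$ on words which vanishes at the empty word has a unique expansion $f=\sum_w\hat f(w)n_w$. For letters $u,v$ and any word $w$,
\[
\hat f(u)=f(u),\qquad \hat f(uwv)=f(uwv)-f(uw)-f(wv)+f(w).
\]
For $0<\beta\leq1$, let $\EE_\beta$ be the Banach space defined by the norm
\[
\|f\|_\beta=\sum_{n\geq1}\ee^{\beta n}\max_{|w|=n}|\hat f(w)|,
\]
and let $\EE$ be the union of these spaces. Finite linear combinations of the $n_w$ are dense in each $\EE_\beta$. A linear form on $\EE$ is called \emph{continuous} if it is bounded on each $\EE_\beta$.

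If $\|f\|_\beta\leq1$, then for all words
\begin{gather}
|f(x)|\leq|x|,\qquad |f(xy)-f(x)-f(y)|\leq K,\label{eq:add}\\
|f(ywz)-f(y'wz)-f(ywz')+f(y'wz')|\leq K\ee^{-\beta|w|/2}.\label{eq:far}
\end{gather}
Indeed, only the factors which extend beyond $w$ on both sides contribute to \eqref{eq:far}, and each of the four words has at most $n$ such factors of length $n>|w|$. By \eqref{eq:add}, one jump of the chain changes $f$ by at most $K$.

We write $f\sim g$ when $f-g$ is bounded. For a nonempty word $x$, \eqref{eq:add} shows that $\nu_x(f)=\lim_j f(x^j)/(j|x|)$ defines a continuous form, and that
\begin{equation}\label{eq:per}
\big|f(x^j)-j|x|\,\nu_x(f)\big|\leq K\|f\|_\beta\qquad(j\geq1).
\end{equation}
Hence $f\sim0$ if and only if $\nu_x(f)=0$ for every $x$.

The next proposition is proved in appendix~\ref{appe:main}.

\begin{prop}\label{prop:main}
Let $0<\beta\leq1$ and $f,g\in\EE_\beta$.
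\begin{itemize}
\item[(i)] $\LL f\in\EE$ and $\|\Gamma(f,g)\|_{\beta/2}\leq K\|f\|_\beta\|g\|_\beta$.
\item[(ii)] There is $\delta>0$, depending only on $R$ and $\kappa$, such that the series $\ee^{s\LL}=\sum s^n\LL^n/n!$ of operators from $\EE_\beta$ to $\EE_{\beta/2}$ has radius of convergence larger than $\delta\beta$. For $0\leq s\leq\delta\beta$,
\[
P_sf=\ee^{s\LL}f,\qquad P_s\ee^{-s\LL}f=f.
\]
\item[(iii)] For every $\tau$, there is $\beta'>0$, depending only on $\beta,\tau,R,\kappa$, such that $\|P_tf\|_{\beta'}\leq K\|f\|_\beta$ for $t\leq\tau$.
\item[(iv)] For every $t>0$ and every $w$, there is $\varepsilon>0$ such that $P_tn_w(x)\geq\varepsilon(|x|-|w|+1)$ for all $x$.
\end{itemize}
\end{prop}

In particular $P_t$ and $\LL$ commute on $\EE$. If $\Lambda$ is a continuous form, so is $\Lambda P_t$, and $t\mapsto\Lambda P_tf$ is real analytic on $[0,\infty)$, because $\Lambda P_{t+s}f=\Lambda P_t\ee^{s\LL}f$ for $0\leq s\leq\delta\beta$. The backward uniqueness property follows.

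\begin{coro}\label{coro:back}
Let $t\geq0$. If $\Lambda$ is a continuous form and $\Lambda P_t=0$, then $\Lambda=0$. If $f\in\EE$ and $P_tf\sim0$, then $f\sim0$.
\end{coro}

\begin{proof}
Assume that $\Lambda P_t=0$ and let $0\leq s\leq\min(t,\delta)$. Since $n_w\in\EE_1$,
\[
\Lambda P_{t-s}n_w=\Lambda P_t\ee^{-s\LL}n_w=0
\]
for every $w$. By density, $\Lambda P_{t-s}=0$. Finitely many such steps give $\Lambda=0$. If $P_tf$ is bounded, so is $P_sf$ for $s\geq t$. The analytic function $s\mapsto\nu_xP_sf$ then vanishes identically, so $\nu_x(f)=0$ for every $x$.
\end{proof}

\subsection{Notations}

For $f,g\in\EE$, set
\[
m_0(f)=\lim_{N\to\infty}\frac{\E f(\xi_{1:N})}N,\qquad
\Sigma_0(f,g)=\lim_{N\to\infty}\frac{\cov(f(\xi_{1:N}),g(\xi_{1:N}))}N.
\]
Let $m_t=m_0P_t$. Define $\Sigma_t$ by the following identity with $\theta=0$; the identity then holds for all $0\leq\theta\leq t$:
\begin{equation}\label{eq:sigma}
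\Sigma_t(f,g)=\Sigma_\theta(P_{t-\theta}f,P_{t-\theta}g)+\int_\theta^tm_s\Gamma(P_{t-s}f,P_{t-s}g)\,ds.
\end{equation}
Lemma~\ref{lemm:mom} shows that these forms are well defined and continuous, and that they are the limiting mean and covariance at time $t$, per ancestral site. Thus $m_t(f)\geq0$ if $f$ is bounded below, $\Sigma_t$ is positive semidefinite, and both vanish on bounded functions. By proposition~\ref{prop:main}(iv), $m_t(n_w)>0$ for $t>0$. We say that the process is \emph{at equilibrium} if $m_t$ does not depend on $t$.

For a vertex $a$, we write $m_a$ and $\Sigma_a$ for $m_{t_a}$ and $\Sigma_{t_a}$, and we say that $f$ is \emph{centred at $a$} if $m_a(f)=0$. An example is
\[
n_w^a=n_w-\frac{m_a(n_w)}{m_a(\lambda)}\,\lambda.
\]
The function $n_C^a$ is unbounded, since $n_C^a(C^j)-n_C^a(A^j)=j$.

For vertices $a,b$ with $a\wedge b=o$, set
\[
[f,g]_{ab}=\Sigma_o(P_{t_a-t_o}f,P_{t_b-t_o}g).
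\]
If $a,b,e$ are leaves, $t_a\geq t_b$, and $e$ does not descend from $a\wedge b$, then $a\wedge e=b\wedge e$, and so
\begin{equation}\label{eq:cherry}
[f,h]_{ae}=[P_{t_a-t_b}f,h]_{be}.
\end{equation}
If moreover $f$ is centred at $a$, then $P_{t_a-t_b}f$ is centred at $b$.

We shall often use corollary~\ref{coro:back} in the following form. For a continuous form $\Lambda$,
\begin{equation}\label{eq:cancel}
\Lambda P_t=0\text{ on }\ker m_{s+t}\quad\Longrightarrow\quad\Lambda=0\text{ on }\ker m_s.
\end{equation}
Indeed, $\Lambda P_t$ is then a multiple of $m_sP_t$, so $\Lambda$ is a multiple of $m_s$.

\section{Summary of main results}\label{sect:main}

All our estimators are functions of the following statistics. Let
\[
B=\lfloor N^{1/10}\rfloor,\qquad k=\lceil\sqrt{\log N}\,\rceil,
\]
and let $L$ be the total length of the observed words.

\begin{defi}
For each leaf $a$, cut $X_a$ after the positions $\lfloor j|X_a|/B\rfloor$ into $B$ blocks $X_a^1,\dots,X_a^B$. For leaves $a,b$, possibly equal, and nonempty words $w,w'$, set
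\begin{gather*}
Z_a^j(w)=n_w(X_a^j)-\frac{|X_a^j|}{|X_a|}\,n_w(X_a),\\
(w)_a^\obs=\frac{n_w(X_a)}L,\qquad
[w,w']_{ab}^\obs=\frac1L\sum_{j=1}^BZ_a^j(w)Z_b^j(w').
\end{gather*}
With $\rho$ the sum of the $m_a(\lambda)$ over the leaves, their \emph{limiting values} are
\[
(w)_a=m_a(n_w)/\rho,\qquad[w,w']_{ab}=[n_w^a,n_{w'}^b]_{ab}/\rho.
\]
Two parameters with the same leaves are \emph{indistinguishable} if they have the same limiting values.
\end{defi}

The ancestral length $N$ serves only to choose $B$ and $k$, and the proofs are unchanged if it is replaced by a number of the same order. One may therefore use instead the largest power of $2$ below $L$. By lemma~\ref{lemm:mom}, this takes one of two deterministic values with probability $1-O(1/N)$.

\begin{defi}\label{defi:cost}
Let $a,b,c,d$ be distinct leaves. The \emph{cost} of the ordered pair $(a,b)$ in this quartet is the least integer $M\in[1,k]$ for which there are real numbers $(\gamma_w)_{|w|\leq k}$ such that $|\gamma_w|\leq M\ee^{-|w|/M}$ and
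\[
\Big|[C,w']_{ae}^\obs-\sum_{|w|\leq k}\gamma_w[w,w']_{be}^\obs\Big|\leq\frac1k
\qquad\text{for }e\in\{c,d\},\ |w'|\leq k.
\]
It is infinite if there is no such integer. In each quartet, choose a pair $(a,b)$ of least cost and declare the split $ab|cd$. Let $\widehat\TT$ be the unrooted binary tree with these splits, if there is one.
\end{defi}

Each value of $M$ asks for the feasibility of a linear program of size $N^{o(1)}$. The construction uses neither the rates nor the range $R$. Our main result is the following.

\begin{theo}\label{theo:tree}
For every parameter satisfying {\rm(H1)} and {\rm(H2)}, with at least four leaves, $\widehat\TT$ is the unrooted topology of $\TT$ with probability $1-O(N^{-1/50})$.
\end{theo}

To estimate distances we fit the limiting values. Let $\Theta_j$ be the set of parameters such that $R\leq j$, all rates are at most $j$, the rates in (H1) are at least $1/j$, all edge lengths lie in $[1/j,j]$, and (H2) holds with $K_0=j$. When the rates or an outgroup are known, we keep in $\Theta_j$ only the parameters which agree with this knowledge.

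\begin{defi}\label{defi:fit}
Take the least $j\leq k$ for which some element of $\Theta_j$ has limiting values at distance less than $1/k$ from the observed ones, for all words of length at most $k$. Let $\widehat\vartheta$ be such an element, or a fixed parameter if there is no such $j$. Let $\widehat d$ be its distance function.
\end{defi}

\begin{theo}\label{theo:dist}
Assume {\rm(H1)} and {\rm(H2)}, and that the rates are known. For all leaves $a$ and $b$, $\widehat d(a,b)\to d(a,b)$ in probability. If the process is not at equilibrium, the fitted distances from $a$ and from $b$ to their last common ancestor are consistent too.
\end{theo}

When the rates are unknown, two ambiguities cannot be avoided. The unit of time is arbitrary, and different lists of rules can describe the same mutations away from the ends of the word. We say that two families of rates \emph{agree in the bulk} if their jump rates satisfy
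\[
\sup_x\sum_{x'\neq x}|Q(x,x')-Q'(x,x')|<\infty.
\]
A \emph{cherry} is a pair of leaves with a common neighbour in the unrooted tree. \emph{Siblings} are two leaves with the same parent in the rooted tree. Two numbers are \emph{incommensurable} if they are nonzero and their ratio is irrational. Consider the following conditions.
\begin{itemize}
\item[(G1)] One leaf, the outgroup, is known to be a child of the root, and two of the differences $t_a-t_b$ between other leaves are incommensurable.
\item[(G2)] The tree has at least four cherries, and the differences $t_a-t_b$ of the distinct pairs of siblings are pairwise incommensurable.
\end{itemize}
With at least four leaves, the incommensurability requirements hold for Lebesgue almost all edge lengths, and they do not involve the rates.

\begin{theo}\label{theo:rate}
Assume {\rm(H1)}, {\rm(H2)}, and either {\rm(G1)} or {\rm(G2)}. Let $\vartheta'$ be indistinguishable from the true parameter, with the same outgroup in case {\rm(G1)}. After a change of the unit of time, the rates of $\vartheta'$ agree in the bulk with the true rates, and its distances between leaves are the true distances. Moreover, without knowledge of the rates,
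\[
\widehat d(a,b)/\widehat d(a',b')\to d(a,b)/d(a',b')
\]
in probability, for all leaves $a\neq b$ and $a'\neq b'$.
\end{theo}

Rates which agree in the bulk give the same rate to each substitution in each context of radius $R$, as one sees by repeating the context many times. The proof therefore also gives consistent estimators of the ratios of such rates. This includes the CpG parameter, whose estimation is left open in \cite{Fal}.

The results have some limits. The tree is fixed as $N$ grows, and the exponents are not optimized. We give no confidence intervals, and no efficient algorithm for $\widehat\vartheta$. Under a molecular clock, (G1) and (G2) fail, and only theorems~\ref{theo:tree} and~\ref{theo:dist} apply. Finally, the consistency theorem of \cite{DR} allows the rates to vary between edges, and ours do not.

Section~\ref{sect:lln} proves that the observed quantities converge. Section~\ref{sect:proofs} deduces the theorems from three deterministic statements about the limiting values. These concern quartets, distances and rates, and are proved in sections~\ref{sect:evol}, \ref{sect:dist} and~\ref{sect:rate}. The appendices contain the proof of proposition~\ref{prop:main} and a combinatorial lemma.

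\section{Laws of large numbers for the observed quantities}\label{sect:lln}

\subsection{Variance computations}

We use the following fourth moment bound \cite{Yok}. If $(V_i)$ is stationary, centred, bounded by $1$, and satisfies the mixing bound (H2), then $\E(V_1+\dots+V_n)^4\leq Kn^2$, where $K$ depends only on $K_0$.

\begin{lemm}\label{lemm:mom}
Let $\|f\|_\beta,\|g\|_\beta\leq1$. For the chain started from a word $x$,
\begin{equation}\label{eq:cond}
\|f(X(t))-P_tf(x)\|_{L^4}\leq K\sqrt{|x|}.
\end{equation}
The limits $m_0(f)$ and $\Sigma_0(f,g)$ exist and are bounded by $K$. For the process started from $\xi_{1:N}$ and all vertices $a,b$,
\begin{gather*}
|\E f(X_a)-Nm_a(f)|\leq K,\qquad\|f(X_a)-Nm_a(f)\|_{L^4}\leq K\sqrt N,\\
|\cov(f(X_a),g(X_b))-N[f,g]_{ab}|\leq K\sqrt N.
\end{gather*}
The same estimates hold for $X(t)$, $m_t$ and $\Sigma_t$ at any time $t\geq0$.
\end{lemm}

\begin{proof}
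We begin with time $0$. Let $U_i=\sum_{l\geq1}\hat f(\xi_{i:i+l-1})$, and define $U_i'$ from $g$ in the same way. Then $|f(\xi_{1:N})-\sum_{i=1}^NU_i|\leq K$. Truncating the series at $l=|i|/2$ and using (H2) gives $|\cov(U_0,U_i')|\leq K\ee^{-|i|/K}$. This proves the estimates on the mean and covariance, with $m_0(f)=\E U_0$ and $\Sigma_0(f,g)=\sum_i\cov(U_0,U_i')$.

For fixed $l$, the variables $\hat f(\xi_{i:i+l-1})$ with $i$ in one class modulo $l$ form a stationary sequence satisfying (H2). The fourth moment bound gives
\[
\Big\|\sum_{i=1}^N(U_i-\E U_i)\Big\|_{L^4}\leq K\sqrt N\sum_ll\max_{|w|=l}|\hat f(w)|\leq K\sqrt N.
\]

Now consider the martingale $s\mapsto P_{t-s}f(X(s))$. It has finite variation, and its jumps are at most $K$ by proposition~\ref{prop:main}(iii). Its quadratic variation is thus at most $K$ times the number of jumps, and the Burkholder--Davis--Gundy inequality gives \eqref{eq:cond}. Its expected covariation with the martingale built from $g$ is
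\[
\int_0^t\E\,\Gamma(P_{t-s}f,P_{t-s}g)(X(s))\,ds.
\]
By proposition~\ref{prop:main}, the estimates at time $0$ apply to $P_tf$, to $P_tg$, and uniformly in $s$ to $P_s\Gamma(P_{t-s}f,P_{t-s}g)$. This gives the estimates at time $t$. Finally, $X_a$ and $X_b$ are independent given $X_{a\wedge b}$.
\end{proof}

\subsection{Descendants of an interval}

Place markers $0,\dots,N$ at the ends of the ancestral word and between its letters. When $u$ is replaced by $v$, the markers at the ends of $u$ stay at the corresponding ends of $v$, and those strictly inside $u$ move to the right end of $v$. For $I=(i,j]$, let $X_a[I]$ be the factor of $X_a$ between markers $i$ and $j$.

\begin{lemm}\label{lemm:coup}
Fix any ancestral word $x$ and disjoint intervals $I_1,I_2,\dots$ of positions. The process can be coupled with mutually independent processes $Y^1,Y^2,\dots$ on the tree, where $Y^j$ starts from $x_{I_j}$, so that
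\[
\|f(X_a[I_j])-f(Y_a^j)\|_{L^4}\leq K\|f\|_\beta.
\]
\end{lemm}

\begin{proof}
For each $j$ we keep track of a core $W_j$, which is a distinguished common factor of $X[I_j]$ and $Y^j$. Initially it is $x_{I_j}$. An occurrence lying inside $W_j$ is rewritten simultaneously in $X$ and $Y^j$. Every other occurrence, in $X$ or in some $Y^j$, is rewritten at its own rate in that word only, and the letters it covers are removed from the cores. These letters form a prefix or a suffix of each core concerned. At a branching, the whole coupled state is copied.

The word $X$ has the correct jump rates. The family $(Y^j)$ moves one coordinate at a time, with the correct rates whatever the rest of the state. Its coordinates are therefore independent copies of the process.

Let $D_j=|X[I_j]|+|Y^j|-2|W_j|$. An event which changes $D_j$ covers a letter of $X[I_j]$ or $Y^j$ outside the core, or straddles an end of $X[I_j]$. Such events have total rate at most $\kappa R(D_j+2)$, and each increases $D_j$ by at most $3R$. Since $D_j$ starts at $0$, its moments are bounded on bounded time intervals. By \eqref{eq:add}, $|f(X[I_j])-f(Y^j)|\leq K\|f\|_\beta(1+D_j)$.
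\end{proof}

With lemma~\ref{lemm:mom}, this gives, for the ancestor $\xi_{1:N}$ and every interval $I$,
\begin{equation}\label{eq:int}
\big\|f(X_a[I])-|I|\,m_a(f)\big\|_{L^4}\leq K\|f\|_\beta\sqrt{|I|}.
\end{equation}

\subsection{Convergence of the observed quantities}

\begin{prop}\label{prop:lln}
Let $\Omega_N$ be the event that all the quantities $(w)_a^\obs$ and $[w,w']_{ab}^\obs$ with $|w|,|w'|\leq k$ are within $N^{-1/50}$ of their limiting values. Then $\Prob(\Omega_N)=1-O(N^{-1/50})$.
\end{prop}

\begin{proof}
We write $O^*$ for bounds which hold up to a factor $\ee^{Kk}=N^{o(1)}$. Let $f=n_w^a$ and $g=n_{w'}^b$, whose norms in $\EE_1$ are $O^*(1)$. Let $i_j=\lfloor jN/B\rfloor$ and $I_j=(i_{j-1},i_j]$.

We first treat the homologous blocks, through
\[
S=\frac1N\sum_{j=1}^Bf(X_a[I_j])\,g(X_b[I_j]).
\]
Apply lemma~\ref{lemm:coup} conditionally on $\xi$ and set $V_j=f(Y_a^j)g(Y_b^j)$. Then $S$ differs from $N^{-1}\sum V_j$ by $O^*(\sqrt{B/N})$ in $L^1$. By lemma~\ref{lemm:mom},
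\[
\E V_j=|I_j|\,[f,g]_{ab}+O^*(\sqrt{N/B}),\qquad\E V_j^2=O^*(N^2/B^2).
\]
The $V_j$ are independent given $\xi$, and $\E(V_j\mid\xi)$ is a function of $\xi_{I_j}$ bounded by $O^*(N^2)$. For $|j-j'|\geq2$, their covariance is thus $O^*(N^4\alpha(\lfloor N/B\rfloor))$. Hence $N^{-1}\sum V_j$ has variance $O^*(1/B)$, and
\begin{equation}\label{eq:S}
\E\,|S-[f,g]_{ab}|=O^*(N^{-1/20}).
\end{equation}

We next compare these blocks with the observed ones. Let $\phi(i)$ be the position of marker $i$ in $X_a$, and let $c_j=\lfloor j\phi(N)/B\rfloor$ be the $j$th cut. Put $h=\lceil N^{2/5}\rceil$ and $H=h\lceil N^{1/5}\rceil$. Let $E$ be the event that
\[
\phi(i_j-H)\leq c_j\leq\phi(i_j+H)
\]
for $0<j<B$ and for all leaves. By \eqref{eq:int}, $\phi(i)-i\,m_a(\lambda)$ is $O(\sqrt N)$ in $L^2$. Chebyshev's inequality gives $\Prob(E^c)=O(BN/H^2)=O(N^{-1/10})$.

Tile $(i_j-H,i_j+H]$ by $2H/h$ intervals $J$ of length $h$. On $E$, the factor $y$ of $X_a$ between $c_j$ and $\phi(i_j)$ consists of some of the words $X_a[J]$ and a part of one more. By \eqref{eq:add},
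\[
|f(y)|\leq\sum_J|f(X_a[J])|+K\|f\|_1\Big(\frac Hh+h+\sum_J\big||X_a[J]|-h\,m_a(\lambda)\big|\Big).
\]
By \eqref{eq:int}, the right side is $O^*(H/\sqrt h+h)=O^*(N^{2/5})$ in $L^2$. By \eqref{eq:add} again, the same bound holds for $f(X_a^j)-f(X_a[I_j])$ on $E$. Furthermore,
\[
|Z_a^j(w)-f(X_a^j)|=\frac{|X_a^j|}{|X_a|}\,|f(X_a)|\leq\frac{|f(X_a)|}B+\|f\|_1,
\]
which is also $O^*(N^{2/5})$ in $L^2$. The same estimates hold at the leaf $b$. Since $f(X_a[I_j])$ and $g(X_b[I_j])$ are $O^*(N^{9/20})$ in $L^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Z}
\E\Big(\Big|\frac1N\sum_jZ_a^j(w)Z_b^j(w')-S\Big|\,;E\Big)=O^*\Big(\frac BN\,N^{2/5+9/20}\Big)=O^*(N^{-1/20}).
\end{equation}

Finally, $L/N-\rho$ and $n_w(X_a)/N-m_a(n_w)$ are $O^*(N^{-1/2})$ in $L^2$. Apply Markov's inequality at level $N^{-1/45}$ to these two errors and to those in \eqref{eq:S} and \eqref{eq:Z}. There are $O^*(1)$ choices of words and leaves, and $1/20-1/45>1/50$, so the result follows.
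\end{proof}

\section{Proofs of the results of section~\ref{sect:main}}\label{sect:proofs}

This section uses propositions~\ref{prop:quar}, \ref{prop:dist} and~\ref{prop:rate} below, whose proofs do not depend on it.

\begin{proof}[Proof of theorem~\ref{theo:tree}]
An unrooted binary tree is determined by its quartet splits \cite{SS}. It is thus enough to show that each quartet is resolved correctly on $\Omega_N$, for $N$ large.

The rooted tree induced on the quartet has two siblings $a,b$, with $t_a\geq t_b$ say, and the true split is $ab|cd$. Let $g=P_{t_a-t_b}n_C^a$. It is centred at $b$ and belongs to some $\EE_\beta$. Take $\gamma_w=\hat g(w)$, and an integer $M_0\geq\max(\|g\|_\beta,1/\beta)$. Then $|\gamma_w|\leq M_0\ee^{-|w|/M_0}$, and for $|w'|\leq k$,
\[
\Big\|g-\sum_{|w|\leq k}\gamma_wn_w^b\Big\|_{\beta/3}=O(\ee^{-2\beta k/3}),\qquad\|n_{w'}^e\|_{\beta/3}\leq2\ee^{\beta k/3}.
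\]
By \eqref{eq:cherry}, the differences in definition~\ref{defi:cost} are $O(\ee^{-\beta k/3}+4^kN^{-1/50})$ on $\Omega_N$. So $(a,b)$ has cost at most $M_0$ for $N$ large.

Now let $(a,b)$ be a pair such that $ab|cd$ is not the true split. Suppose that, for infinitely many $N$, its cost is at most $M_0$ at some point of $\Omega_N$. The corresponding functions $\sum\gamma_wn_w^b$ lie in a compact subset of $\EE_{1/(2M_0)}$. A limit point $g$ is centred at $b$ and satisfies
\[
[n_C^a,n_{w'}^e]_{ae}=[g,n_{w'}^e]_{be}
\]
for $e\in\{c,d\}$ and every $w'$. By density, one may replace $n_{w'}^e$ by any function centred at $e$. Proposition~\ref{prop:quar} then says that $n_C^a$ is bounded, which is false. Hence, for $N$ large, every such pair has cost larger than $M_0$ on $\Omega_N$.
\end{proof}

\begin{proof}[Proof of theorems~\ref{theo:dist} and~\ref{theo:rate}]
We use weak convergence for the law of $\xi$, and the usual topology for the rates and lengths. The bound (H2) need only be checked on cylinder events, so it is a closed condition and $\Theta_j$ is compact.

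For fixed $N$, the means and covariances of the word counts at the leaves are continuous on $\Theta_j$. Indeed, the probability of each finite history of jumps is continuous, and the number of jumps has uniformly bounded moments. The constants of lemma~\ref{lemm:mom} are uniform on $\Theta_j$, so each limiting value is continuous on $\Theta_j$ too. In particular, $\widehat\vartheta$ can be chosen measurably, in a fixed countable dense subset.

The true parameter lies in some $\Theta_{j_0}$. On $\Omega_N$ and for $N$ large, it satisfies the requirement of definition~\ref{defi:fit}, so $\widehat\vartheta\in\Theta_{j_0}$. Along any sequence of outcomes in $\Omega_N$ with $N\to\infty$, every limit point of $\widehat\vartheta$ is indistinguishable from the true parameter.

Consequently, let $\Psi$ be a continuous function on $\Theta_{j_0}$ which is constant on the parameters indistinguishable from the true one. Then $\Psi(\widehat\vartheta)$ converges in probability to its true value. Propositions~\ref{prop:dist} and~\ref{prop:rate} show that this applies to the quantities in the two theorems, and the second gives the first assertion of theorem~\ref{theo:rate}.
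\end{proof}

\section{Evolution of $[f,g]$ along the tree}\label{sect:evol}

Two lineages which split at time $s$ and are observed at time $t$ have limiting covariance $\Sigma_s(P_{t-s}f,P_{t-s}f)$. The next result is the counterpart, for unaligned sequences, of the monotonicity conjectured in \cite{Fal} for the frequency of matching sites in two present sequences.

\begin{prop}\label{prop:mono}
Let $t>0$, and let $f\in\EE$ be unbounded with $m_t(f)=0$. Then $s\mapsto\Sigma_s(P_{t-s}f,P_{t-s}f)$ is strictly increasing on $[0,t]$. In particular $\Sigma_t(f,f)>0$.
\end{prop}

\begin{proof}
By \eqref{eq:sigma}, this function is a primitive of
\[
\eta(s)=m_s\Gamma(P_{t-s}f,P_{t-s}f)\geq0.
\]
Choose $\beta$ such that $P_sf\in\EE_\beta$ for all $s\leq t$. On any interval $[s_0,s_1]\subset[0,t]$ of length at most $\delta\beta/4$, proposition~\ref{prop:main} gives
\[
\eta(s)=m_{s_0}\,\ee^{(s-s_0)\LL}\,\Gamma\big(\ee^{(s_1-s)\LL}P_{t-s_1}f,\ \ee^{(s_1-s)\LL}P_{t-s_1}f\big).
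\]
Hence $\eta$ is real analytic on $[0,t]$, and it suffices to prove that $\eta(t)>0$.

Suppose that $\eta(t)=m_t\Gamma(f,f)=0$. For distinct letters $u,v$, let $D(y,z)=f(yvz)-f(yuz)$. Two applications of \eqref{eq:far} give a constant $K_1$ such that, for all words,
\[
|D(y'y,zz')-D(y,z)|\leq K_1\ee^{-\beta\min(|y|,|z|)/2}.
\]
If $|D(y,z)|$ exceeded the right side for some $y,z$, then (H1) would give $\Gamma(f,f)\geq\varepsilon n_{yuz}$ for some $\varepsilon>0$. This is impossible because $m_t(n_{yuz})>0$. So $|D(y,z)|\leq K_1\ee^{-\beta\min(|y|,|z|)/2}$ for all $y,z$.

Changing the letters of a word $x$ one at a time, we see that $f(x)-f(A^{|x|})$ is bounded. By \eqref{eq:per}, $f\sim\nu_A(f)\lambda$. Since $m_t(f)=0$ and $m_t(\lambda)>0$, we get $\nu_A(f)=0$. Thus $f$ is bounded, a contradiction.
\end{proof}

\begin{coro}\label{coro:nond}
Let $a,b$ be vertices and let $f$ be centred at $a$. If $[f,h]_{ab}=0$ for every $h$ centred at $b$, then $f\sim0$.
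\end{coro}

\begin{proof}
Let $o=a\wedge b$ and $f_o=P_{t_a-t_o}f$. By \eqref{eq:cancel}, $\Sigma_o(f_o,\cdot)$ vanishes on $\ker m_o$, which contains $f_o$. Since $t_o>0$, proposition~\ref{prop:mono} gives $f_o\sim0$, and corollary~\ref{coro:back} gives $f\sim0$.
\end{proof}

We can now prove a converse to \eqref{eq:cherry}.

\begin{prop}\label{prop:quar}
Let $a,b,c,d$ be distinct leaves whose split is not $ab|cd$. Let $f$ be centred at $a$ and $g$ be centred at $b$. Assume that $[f,h]_{ae}=[g,h]_{be}$ for $e\in\{c,d\}$ and every $h$ centred at $e$. Then $f\sim0$ and $g\sim0$.
\end{prop}

\begin{proof}
The rooted tree induced on the quartet has two siblings, which form one side of the split. The statement is symmetric in $a,b$ and in $c,d$, so we may assume that they are $a$ and $c$. Let $p=a\wedge c$ and $o=a\wedge b$. Then $o$ is a strict ancestor of $p$.

For an ancestor $q$ of $a$, write $f_q=P_{t_a-t_q}f$ and $|f|_q^2=\Sigma_q(f_q,f_q)$. Define $g_q$ and $|g|_q$ in the same way for the ancestors of $b$. The assumption for $e=c$ reads
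\[
\Sigma_p(f_p,P_{t_c-t_p}h)=\Sigma_o(g_o,P_{t_p-t_o}P_{t_c-t_p}h).
\]
By \eqref{eq:cancel}, we may replace $P_{t_c-t_p}h$ by any function centred at $p$. Choosing $f_p$ gives
\begin{equation}\label{eq:key}
|f|_p^2=\Sigma_o(f_o,g_o).
\end{equation}
There are three possible positions for $d$.

If $q=a\wedge d$ lies strictly between $o$ and $p$, the same computation for $e=d$ gives $|f|_q^2=\Sigma_o(f_o,g_o)$. Hence $|f|_q=|f|_p$.

If $q=b\wedge d$ is a strict descendant of $o$, the computation with the roles of $f$ and $g$ exchanged gives $|g|_q^2=\Sigma_o(f_o,g_o)=|f|_p^2$. By \eqref{eq:key} and \eqref{eq:sigma},
\[
|f|_p^2\leq|f|_o|g|_o\leq|f|_o|g|_q=|f|_o|f|_p.
\]
Hence $|f|_p\leq|f|_o$.

If $d$ does not descend from $o$, the assumption for $e=d$ reads $[f_o-g_o,h]_{od}=0$. Corollary~\ref{coro:nond} gives $f_o\sim g_o$, and \eqref{eq:key} gives $|f|_p=|f|_o$.

In each case, proposition~\ref{prop:mono} forces $f\sim0$. Then $[g,h]_{bc}=0$ for every $h$ centred at $c$, and $g\sim0$ by corollary~\ref{coro:nond}.
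\end{proof}

\section{Identification of the distances}\label{sect:dist}

In this section and the next, $\vartheta$ and $\vartheta'$ are indistinguishable, and primes refer to $\vartheta'$. We divide all the forms $m_t$ and $\Sigma_t$ by $\rho$, and the primed ones by $\rho'$. This preserves \eqref{eq:sigma} and the results of section~\ref{sect:evol}. By density, for all leaves $a,b$, we then have $m_a=m_a'$, and $[f,g]_{ab}=[f,g]'_{ab}$ whenever $f$ is centred at $a$ and $g$ is centred at $b$.

\begin{prop}\label{prop:dist}
Assume that $\vartheta$ and $\vartheta'$ have the same rates. Let $s$ and $t$ be the distances from two distinct leaves $a$ and $b$ to their last common ancestor. Then $s+t=s'+t'$. If the process is not at equilibrium, then $(s,t)=(s',t')$.
\end{prop}

\begin{proof}
In each parameter, we count time from the last common ancestor of $a$ and $b$. Let $\omega_\theta$ be the pair formed by $m_\theta$ and the restriction of $\Sigma_\theta$ to $\ker m_\theta$. For $\theta,\theta',\zeta\geq0$,
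\begin{equation}\label{eq:state}
\omega_\theta=\omega'_{\theta'}\quad\Longleftrightarrow\quad\omega_{\theta+\zeta}=\omega'_{\theta'+\zeta}.
\end{equation}
The direct implication follows from \eqref{eq:sigma}. Conversely, corollary~\ref{coro:back} gives $m_\theta=m'_{\theta'}$. The integrals in \eqref{eq:sigma} then agree, and we apply \eqref{eq:cancel} in each variable.

Indistinguishability gives $\omega_s=\omega'_{s'}$, $\omega_t=\omega'_{t'}$, and
\begin{equation}\label{eq:cross}
\Sigma_0(P_sf,P_tg)=\Sigma'_0(P_{s'}f,P_{t'}g)\qquad(f\in\ker m_s,\ g\in\ker m_t).
\end{equation}
Let $\sigma=|s-s'|$ and $\tau=|t-t'|$, and assume that they are not both zero.

Suppose first that $s\geq s'$ and $t\geq t'$. By \eqref{eq:state}, $\omega'_0=\omega_\sigma=\omega_\tau$. Applying \eqref{eq:cancel} to \eqref{eq:cross} gives $\Sigma_0(P_\sigma f,P_\tau f)=\Sigma_0'(f,f)$ on $\ker m_0'$. For unbounded $f$ in this kernel, the Cauchy--Schwarz inequality and proposition~\ref{prop:mono} yield
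\[
\Sigma_0'(f,f)^2\leq\Sigma_0(P_\sigma f,P_\sigma f)\,\Sigma_0(P_\tau f,P_\tau f)<\Sigma_\sigma(f,f)\,\Sigma_\tau(f,f)=\Sigma_0'(f,f)^2.
\]
This is absurd. By symmetry, $s\leq s'$ and $t\leq t'$ is impossible too.

Up to exchanging the leaves, we therefore have $s>s'$ and $t<t'$. By \eqref{eq:state}, $\omega_0'=\omega_\sigma$ and $\omega_0=\omega'_\tau=\omega_{\sigma+\tau}$. So $\theta\mapsto\omega_\theta$ is periodic, with period $p=\sigma+\tau$. Applying \eqref{eq:cancel} to \eqref{eq:cross} now gives
\begin{equation}\label{eq:adj}
\Sigma_0(P_\sigma f,g)=\Sigma_\sigma(f,P_\tau g)\qquad(f\in\ker m_\sigma,\ g\in\ker m_0).
\end{equation}

We show that the process is at equilibrium. The argument is in the spirit of the exclusion of periodic orbits for particle systems on $\Z$ in \cite{Mou,RV}. For $h\in\EE$ and $\varepsilon>0$, we have pointwise $|\LL h|\leq\varepsilon\kappa\lambda+\Gamma(h,h)/\varepsilon$. Let $f\in\ker m_0$ and $j\geq1$. For $0\leq\theta\leq jp$,
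\[
m_0\LL f=m_{jp}\LL f=m_\theta\LL P_{jp-\theta}f.
\]
Average over $\theta$, and use \eqref{eq:sigma} together with $\Sigma_{jp}(f,f)=\Sigma_0(f,f)$. This gives
\[
|m_0\LL f|\leq\varepsilon\kappa\sup_{0\leq\theta\leq p}m_\theta(\lambda)+\frac{\Sigma_0(f,f)}{\varepsilon jp}.
\]
Letting $j\to\infty$ and then $\varepsilon\to0$, we see that $m_0\LL$ vanishes on $\ker m_0$. Thus $m_0\LL=\gamma m_0$ for some $\gamma$, and $m_\theta=\ee^{\gamma\theta}m_0$. Periodicity forces $\gamma=0$. So $m_\theta$ equals a fixed form $m$ for $\theta\geq0$, and also at earlier times by corollary~\ref{coro:back}. This proves the second assertion.

It remains to show that $\sigma=\tau$. On $\ker m$, define the symmetric form
\[
V(f,g)=\int_0^\infty m\Gamma(P_\zeta f,P_\zeta g)\,d\zeta.
\]
By \eqref{eq:sigma} and periodicity, the integral converges and, for every $\theta\geq0$,
\[
V(f,g)=\lim_{j\to\infty}\big(\Sigma_\theta(f,g)-\Sigma_\theta(P_{jp}f,P_{jp}g)\big).
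\]
Using this for $\theta=0$ and $\theta=\sigma$, we deduce from \eqref{eq:adj} that $V(P_\sigma f,g)=V(f,P_\tau g)$. Therefore
\[
V(P_\sigma f,P_\sigma f)=V(f,P_\tau P_\sigma f)=V(P_\sigma P_\tau f,f)=V(P_\tau f,P_\tau f).
\]
So the integral of $m\Gamma(P_\zeta f,P_\zeta f)$ between $\sigma$ and $\tau$ vanishes. Take $f$ unbounded. Proposition~\ref{prop:mono}, applied at a time larger than $p$, gives $\sigma=\tau$.
\end{proof}

\section{Identification of the rates}\label{sect:rate}

For operators on $\EE$, we write $P\sim P'$ when $Pf\sim P'f$ for every $f$. Markov operators preserve bounded functions, so such relations can be composed.

\begin{lemm}\label{lemm:semi}
Let $a,b,e$ be leaves such that, in both parameters, $e$ does not descend from the last common ancestor of $a$ and $b$. Assume that $\theta=t_a-t_b>0$ and let $\theta'=t_a'-t_b'$. Then $\theta'>0$ and $P_\theta\sim P'_{\theta'}$.
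\end{lemm}

\begin{proof}
Let $f$ be centred at $a$. Suppose that $\theta'\leq0$, and let $f_1=P'_{-\theta'}P_\theta f$. Using \eqref{eq:cherry} in each parameter, we get
\[
[f,h]_{ae}=[P_\theta f,h]_{be}=[f_1,h]_{ae}
\]
for $h$ centred at $e$. So $f_1\sim f$ by corollary~\ref{coro:nond}. But for unbounded $f$, \eqref{eq:sigma} and proposition~\ref{prop:mono} give
\[
[f_1,f_1]_{aa}\leq[P_\theta f,P_\theta f]_{bb}<[f,f]_{aa}.
\]
This contradiction shows that $\theta'>0$. Now \eqref{eq:cherry} gives $[P_\theta f,h]_{be}=[P'_{\theta'}f,h]_{be}$, so $P_\theta f\sim P'_{\theta'}f$ for every $f$ centred at $a$.

To remove the centring, set $h_0=(P_\theta\lambda-P'_{\theta'}\lambda)/m_a(\lambda)$. Then $m_b(h_0)=0$, and
\begin{equation}\label{eq:rank}
P_\theta f-P'_{\theta'}f\sim m_a(f)\,h_0\qquad(f\in\EE).
\end{equation}
We must show that $\nu_x(h_0)=0$ for every nonempty word $x$. Suppose not. Up to exchanging the two parameters, $\nu_x(h_0)>0$. Then \eqref{eq:rank} gives
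\begin{equation}\label{eq:dom}
\nu_xP_\theta f\geq\nu_x(h_0)\,m_a(f)\qquad(f\in\EE,\ f\geq0).
\end{equation}
We use a law of large numbers to show that this forces $m_a$ to be proportional to $\nu_xP_\theta$.

Let $g\in\EE$ satisfy $\nu_xP_\theta g=0$, and let $D_n=\sum_{|w|=n}|g(w)|\,n_w$. Below, constants may depend on $x$ and $g$. Start the chain from $x^{jl}$, and split this word into $j$ intervals $I_i$, each carrying $x^l$. Let $W_i=X(\theta)[I_i]$. By \eqref{eq:per}, $|P_\theta g(x^l)|\leq K$. Lemma~\ref{lemm:coup} and \eqref{eq:cond} then give
\[
\E|g(W_i)|\leq K\sqrt l,\qquad\E|W_i|^2\leq Kl^2.
\]
A factor of length $n$ of $X(\theta)$ consists of whole words $W_i$ and at most two partial ones. A nonempty $W_i$ appears whole in at most $n$ such factors, and partially in at most $2|W_i|$ of them. By \eqref{eq:add},
\[
D_n(X(\theta))\leq\sum_{i=1}^j\big(n|g(W_i)|+Kn+K|W_i|^2\big).
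\]
Take expectations, divide by $jl|x|$, and let $j\to\infty$. We obtain $\nu_xP_\theta D_n\leq K(n/\sqrt l+l)$, which is $o(n)$ for $l=\lceil\sqrt n\,\rceil$. By \eqref{eq:dom}, $m_a(D_n)=o(n)$.

On the other hand, group the factors of length $n$ of any word $y$ according to their position modulo $n$. By \eqref{eq:add}, the sum of $g$ over each class is $g(y)+O(|y|/n+n)$. Hence
\[
D_n(y)\geq n|g(y)|-K(|y|+n^2),\qquad\text{so}\qquad m_a(D_n)\geq n|m_a(g)|-K.
\]
It follows that $m_a(g)=0$.

Thus $m_bP_\theta=m_a$ is a nonzero multiple of $\nu_xP_\theta$. By corollary~\ref{coro:back}, $m_b$ is a nonzero multiple of $\nu_x$. Then $\nu_x(h_0)=0$, a contradiction.
\end{proof}

\begin{prop}\label{prop:rate}
Assume that $\vartheta$ satisfies {\rm(G2)}, or that it satisfies {\rm(G1)} and $\vartheta'$ has the same outgroup. After a change of the unit of time in $\vartheta'$, the rates agree in the bulk and $d(a,b)=d'(a,b)$ for all leaves $a,b$.
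\end{prop}

\begin{proof}
We first find two pairs of leaves to which lemma~\ref{lemm:semi} applies, with incommensurable differences $\theta_1,\theta_2>0$. Under (G1), we take the outgroup as $e$.

Under (G2), note that the two unrooted trees coincide. Indeed, in each quartet, two siblings of the tree induced by $\vartheta$ provide by \eqref{eq:cherry} an unbounded solution of the equations of proposition~\ref{prop:quar}. They thus form one side of the split for $\vartheta'$ as well. Next, a cherry is a pair of siblings unless the root lies on one of its two pendant edges. Each root therefore spoils at most one cherry, and at least two cherries are pairs of siblings in both parameters. For these, any third leaf can serve as $e$.

We now have $P_{\theta_i}\sim P'_{\theta_i'}$ with $\theta_i'>0$, for $i=1,2$. Suppose that $\theta_1/\theta_2\neq\theta_1'/\theta_2'$. Up to exchanging the indices, there are positive integers $j,l$ such that $s=j\theta_1-l\theta_2$ and $s'=l\theta_2'-j\theta_1'$ are both positive. Then
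\[
P_{l\theta_2}P_sP'_{s'}=P_{j\theta_1}P'_{s'}\sim P'_{l\theta_2'}\sim P_{l\theta_2}.
\]
Corollary~\ref{coro:back} gives $P_sP'_{s'}n_C\sim n_C$. But $P_sP'_{s'}n_C\geq\varepsilon\lambda$ for some $\varepsilon>0$ by proposition~\ref{prop:main}(iv), whereas $n_C(A^n)=0$. So the two ratios are equal, and we may change the unit of time in $\vartheta'$ so that $\theta_i'=\theta_i$ for $i=1,2$.

For every positive number $s=j\theta_1-l\theta_2$ with integers $j,l\geq1$, we then have $P_{l\theta_2}P_s\sim P'_{j\theta_1}\sim P_{l\theta_2}P'_s$, hence $P_s\sim P'_s$. These numbers are dense in $(0,\infty)$. The analytic functions $s\mapsto\nu_xP_sf$ and $s\mapsto\nu_xP'_sf$ therefore coincide. So $P_s\sim P'_s$ for all $s$, and $\LL\sim\LL'$. By lemma~\ref{lemm:bulk}, the rates agree in the bulk.

Since the increments of functions in $\EE$ are bounded, agreement in the bulk gives $\Gamma(f,g)\sim\Gamma'(f,g)$. Moreover, for $t>0$ the positive semidefinite form $m'_t\Gamma'$ vanishes on bounded functions. Indeed, $\Sigma'_t(f,f)=0$ for bounded $f$, and the integrand in \eqref{eq:sigma} is then continuous and nonnegative. Hence replacing the rates of $\vartheta'$ by those of $\vartheta$ changes neither $m'_t$, nor $\Sigma'_t$, nor the limiting values. Proposition~\ref{prop:dist} now shows that the distances agree.
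\end{proof}

\appendix

\section{Proof of proposition~\ref{prop:main}}\label{appe:main}

\subsection{Parts (i) and (ii)}

Let $a_n=\max_{|w|=n}|\hat f(w)|$ and fix a rule $(u,v)$. In $f(yvz)-f(yuz)$, the factors contained in $y$ or in $z$ cancel. Group the others according to the suffix $y'$ of $y$ and the prefix $z'$ of $z$ which they cover, both possibly empty. This gives
\[
f(yvz)-f(yuz)=\sum_{y',z'}\psi(y',z'),\qquad|\psi(y',z')|\leq\psi_{|y'|+|z'|},
\]
where $\psi_n=2R(a_{n+1}+\dots+a_{n+R})$. The contribution of the rule to $\LL f$ is thus $r(u,v)\sum_{y',z'}\psi(y',z')\,n_{y'uz'}$, the sum being over all pairs of words. For given lengths of $y'$ and $z'$, the words $y'uz'$ are distinct. Hence, for $0<\beta'<\beta$,
\begin{equation}\label{eq:ovs}
\|\LL f\|_{\beta'}\leq\kappa\ee^R\sum_{n\geq0}(n+1)\ee^{\beta'n}\psi_n\leq\frac{K_2}{\beta-\beta'}\,\|f\|_\beta,\qquad K_2=2R^2\kappa\ee^R.
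\end{equation}

For $\Gamma(f,g)$, we multiply two such expansions. A term with lengths $(i,j)$ in the first and $(i',j')$ in the second involves words of length at most $i+j+i'+j'+R$. So $\|\Gamma(f,g)\|_{\beta/2}$ is at most $\kappa\ee^R$ times the product of the sums $\sum(n+1)\ee^{\beta n/2}\psi_n$ for $f$ and for $g$. This proves (i).

Applying \eqref{eq:ovs} $n$ times with equal losses gives
\[
\|\LL^nf\|_{\beta/2}\leq(2K_2n/\beta)^n\|f\|_\beta\leq n!\,(2\ee K_2/\beta)^n\|f\|_\beta.
\]
We take $\delta=1/(4\ee K_2)$. For $s,s_1\in[0,\delta\beta]$, the functions $F_s=\ee^{(s_1-s)\LL}f$ grow at most linearly and satisfy $\partial_sF_s+\LL F_s=0$. By Dynkin's formula, $P_sF_s=F_0$. The choices $s_1=s$ and $s_1=0$ give (ii).

\subsection{Part (iii)}

Assume that $\|f\|_\beta\leq1$. Let $u,v$ be letters and let $w$ be a word. We must bound the coefficient of $n_{uwv}$ in $P_tf$. Coefficients of short words are bounded by $K$, so we assume that $|w|\geq R$.

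We construct five evolving words $(Y,Y',W,Z,Z')$, started from $(u,\emptyset,w,v,\emptyset)$, such that each of
\[
YWZ,\qquad Y'WZ,\qquad YWZ',\qquad Y'WZ'
\]
follows the chain until the first time $\zeta$ at which $|W|<R$.

Occurrences inside $W$ are rewritten in $W$. An occurrence in $YW$ which starts in $Y$ covers a prefix of $W$ of length less than $R$, possibly empty. When its rule fires, we remove this prefix from $W$, append it to both $Y$ and $Y'$, and then rewrite the occurrence in $Y$. We proceed likewise for $Y'$, and symmetrically for $Z$ and $Z'$. Before $\zeta$, no occurrence extends beyond both ends of $W$, so the four words have the correct rates. After $\zeta$, they continue independently.

Before $\zeta$, the word $W$ changes at rate at most $\kappa(|W|+4R)\leq5\kappa|W|$, and each change removes at most $R$ letters. Let
\[
\theta(s)=\frac\beta2\exp\big(-5\kappa R\ee^R(\tau-s)\big),\qquad0\leq s\leq\tau.
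\]
Then $\theta'(s)\geq5\kappa(\ee^{R\theta(s)}-1)$, so $\exp(-\theta(s)|W_s|)$, stopped at $\zeta$, is a supermartingale. For $t\leq\tau$, it follows that
\[
\E\big(\ee^{-\beta|W_t|/2};\,\zeta>t\big)\leq\ee^{-\theta(0)|w|},\qquad\Prob(\zeta\leq t)\leq\ee^R\,\ee^{-\theta(0)|w|}.
\]

The coefficient to be bounded is the expectation of the alternating sum of $f$ over the four words at time $t$. On $\{\zeta>t\}$ we use \eqref{eq:far}. On $\{\zeta\leq t\}$ we use $|f|\leq\lambda$ and the Cauchy--Schwarz inequality. This gives
\[
|\widehat{P_tf}(uwv)|\leq K(|w|+2)\,\ee^{-\theta(0)|w|/2}.
\]
Hence (iii) holds with $\beta'=\theta(0)/4$.

\subsection{Part (iv)}

Let $r_0>0$ be the least of the rates in (H1), and let $K_3=\kappa(|w|+R)$. Each occurrence of $w$ is hit by a mutation at rate at most $K_3$. Thus $\LL n_w\geq r_0n_{w'}-K_3n_w$ whenever $w'$ differs from $w$ by one substitution, and so
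\[
P_tn_w\geq\ee^{-K_3t}n_w+r_0\int_0^t\ee^{-K_3(t-s)}P_sn_{w'}\,ds.
\]
By induction on $j$, if $w''$ has the same length as $w$ and differs from it at $j$ positions, then $P_tn_w\geq\ee^{-K_3t}\,\frac{(r_0t)^j}{j!}\,n_{w''}$. Averaging over $w''$ proves (iv).

\section{From the generator to the jump rates}

\begin{lemm}\label{lemm:bulk}
If $\LL n_w\sim\LL'n_w$ for every $w$, the two families of rates agree in the bulk.
\end{lemm}

\begin{proof}
Let $R$ be a common range. It is enough to consider words $x$ with $|x|\geq2R$, and words $x'\neq x$ with $\big||x'|-|x|\big|<R$. Put
\[
y=CxC,\qquad j=|y|+5R,\qquad w=A^j\,Cx'C\,A^j.
\]
The function $D=(\LL-\LL')n_w$ is a finite combination of word counts. For $n$ large and all $i\geq1$,
\[
D\big(A^n(yA^n)^i\big)=D(A^n)+i\,\big(D(A^nyA^n)-D(A^n)\big).
\]
Since $|x'|>R$, one mutation of $A^n$ cannot create $w$, so $D(A^n)=0$. As $D$ is bounded, $D(A^nyA^n)=0$.

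The word $A^nyA^n$ does not contain $w$. We compute $\LL n_w(A^nyA^n)$ by sorting its mutations into three classes.

A mutation inside $x$ creates an occurrence of $w$ if and only if it turns $x$ into $x'$, and it then creates exactly one. These mutations contribute $Q(x,x')$.

The other mutations within distance $2R$ of one of the two added letters $C$ have total rate at most $K$. After one of them, all the letters other than $A$ lie in a factor of length less than $j$. So the result contains $w$ for at most one $x'$, and at most once. The contribution of this class, summed over $x'$, is at most $K$.

Any remaining mutation leaves $y$ intact and writes at most $R$ letters, more than $2R$ positions away from $y$. In an occurrence of $w$, the flanks $A^j$ force the central part $Cx'C$ to contain $y$ or to be disjoint from it. This part would then equal $y$, or be longer than $|y|+R$, or have length at most $R$. All three are excluded, so this class contributes nothing.

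Hence $\sum_{x'}|\LL n_w(A^nyA^n)-Q(x,x')|\leq K$, with $K$ independent of $x$. The same bound holds for $\LL'$ and $Q'$. Since $D(A^nyA^n)=0$ for every $x'$, the lemma follows.
\end{proof}

\end{document}
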